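# The Recovery Threshold of Robust Seasonal-Trend Decomposition with Multiple Unknown Periods

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust seasonal-trend decomposition aims to separate several seasonal components from a trend with abrupt changes and from outliers. We determine how much adversarial corruption this task can withstand. Suppose that a record of length $N$ contains at most $m$ exactly periodic components, with unknown integer periods at most $T$. Call a nonzero entry in a fixed-order difference of the trend plus outliers a *break*. We give a deterministic algorithm, using polynomially many arithmetic operations, that recovers the seasonal part whenever there are at most $N/T-O(m\log^2N)$ breaks, whatever their positions and sizes. No method can tolerate $\lceil N/T\rceil$ breaks, even with one known period. The algorithm needs a record of length $O(mT\log^2N)$, which is optimal up to the logarithms, and it amplifies bounded noise by at most $(NT^m)^{O(1)}$. For records of length at least of order $T^2\log^3N$, we also show that a single weighted least absolute deviations fit tolerates order $N/(T\log^3N)$ breaks. Its noise amplification is polynomial, even if every period up to $T$ is present.

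**KEYWORDS:** time series; seasonal-trend decomposition; multiple seasonality; adversarial outliers; uncertainty principle

## 1 INTRODUCTION

A time series is often driven by several cycles at once, and its record is often damaged by spikes and level shifts. Seasonal-trend decomposition must then decide which features repeat and which are accidents. For one known period $T$, a constant trend and $N$ samples, the limit is elementary. The median of each phase corrects about $N/(2T)$ outliers, and no method corrects more.

RobustSTL [19] and Fast RobustSTL [20] use least absolute deviations (LAD) to handle outliers and abrupt trend changes, and the latter allows several seasons. Its theorem concerns convergence of the solver, while the accuracy of the decomposition is assessed by experiments. It also assumes that the periods are known and that all of them divide the longest one. Without this assumption, the common period can be far longer than the record, so the combined pattern never repeats. The pattern can also have order $mT$ free parameters, where $m$ is the number of seasons. One might therefore expect robustness to fall by a factor of $m$.

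In this paper, we prove that the cost of multiple seasonality is only additive. For exactly periodic components with integer periods at most $T$, we obtain three results.

- **The threshold is attained in polynomial time.** Without knowing the periods, one can correct $N/T-O(m\log^2N)$ breaks (Theorem 4.1). For a piecewise constant trend, this covers any $k$ outliers and $j$ level shifts with
$$2k+j\le N/T-O(m\log^2N).$$
The noiseless decomposition is computed to any precision. Bounded noise is amplified by at most $(NT^m)^{O(1)}$.
- **A convex method comes within logarithmic factors.** If $N\ge CT^2\log^3N$, one linear program corrects $N/(CT\log^3N)$ breaks, with an error bound independent of $m$ (Theorem 4.2).
- **These bounds are nearly optimal.** Recovery is impossible with $\lceil N/T\rceil$ breaks, and also with fewer than $cmT$ samples (Theorem 5.1).

Section 2 discusses earlier work and Section 3 describes the approach. Section 4 gives the algorithm and its guarantees, Section 5 gives lower bounds, and Section 6 concludes. The proofs are in the Appendix.

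## 2 RELATED WORK

STL [5], TBATS [6], RobustSTL [19, 20] and BASTION [4] are practical decomposition methods that allow seasonal patterns to evolve. We know of no sharp worst-case recovery guarantee for them with arbitrary periods. The identification of hidden integer periods without gross errors is studied in [16, 17].

A seasonal pattern can also be treated as a sum of $D$ sinusoids. The uncertainty principle of Donoho and Stark [9] then gives a tolerance of order $N/D$ outliers. On a general window, the same order follows because such a sum cannot vanish at $D$ consecutive times unless it is zero. Here $D$ can be of order $mT$. Stronger guarantees are available when the outlier positions are random [3, 10].

One special case of our problem is classical. If $N$ is a multiple of every period, the discrete Fourier coefficients of the seasonal part vanish at all indices of modulus below $N/T$. Prony or BCH decoding [18, 21] then recovers any $\lceil N/T\rceil-1$ breaks. On shorter records, the seasonal part leaks into these coefficients. Treating the leakage as noise is costly, because super-resolution of clustered spikes is exponentially ill-conditioned in their number [7, 8]. Our main contribution is to reach essentially the same threshold on short records, without any spacing condition on the breaks.

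Several ingredients are borrowed. Products of locator functions come from error-correcting pairs [15]. Our amplitude estimate is a regularized form of Capon's estimator [2], and we analyze it by comparison with an unknown ideal filter, in the spirit of Juditsky and Nemirovski [12]. The dimension count in Lemma A.4 parallels bounds for prolate functions [14] and uses a multipole expansion [11]. The proof of Theorem 4.2 combines the usual $\ell_1$ recovery argument [9] with an analogue of local decoding along lines [13].

**Table 1: Worst-case outlier tolerance with a constant trend and no noise.** Here $P$ is the least common multiple of the periods.

| Method | Outliers tolerated | Record length |
|---|---|---|
| Phase medians | about $N/(2P)$ | $N\ge P$ |
| Generic bound for $D$ sinusoids | order $N/D$ | $N\gtrsim D$ |
| Prony or BCH decoding | $N/(2T)-O(1)$ | multiple of $P$ |
| Theorem 4.1 | $N/(2T)-O(m\log^2N)$ | $N\gtrsim mT\log^2N$ |
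| Theorem 4.2 (convex) | order $N/(T\log^3N)$ | $N\gtrsim T^2\log^3N$ |

## 3 PROPOSED APPROACH

### 3.1 Model Overview

Fix integers $r\ge1$ and $1\le m<T\le N$. We write $\log$ for the logarithm to base 2, and set
$$W=\{0,\dots,N-1\},\qquad \Gamma=NT^m,\qquad e(u)=e^{2\pi iu},\qquad \operatorname{sinc}u=\frac{\sin\pi u}{\pi u}.$$

A real sequence on $\mathbb Z$ is *seasonal* if it is a sum of zero-mean periodic sequences with integer periods at most $T$. It is *$m$-seasonal* if $m$ summands suffice. We observe
$$y_t=s_t+x_t+n_t,\qquad t=-r,\dots,N-1. \tag{1}$$
Here $s$ is seasonal, $x$ is the trend plus the outliers, and $|n_t|\le\sigma$. The $r$ extra samples only simplify the indexing.

Let $\nabla x_t=x_t-x_{t-1}$. A *break* is a time $t\in W$ with $\nabla^rx_t\ne0$. A polynomial trend of degree below $r$ has no breaks. An outlier adds at most $r+1$ breaks, a level shift at most $r$, and, for $r\ge2$, a change of slope at most $r-1$. We assume that there are at most $K$ breaks and make no assumption on their positions or sizes. The task is to recover $s$, and hence $x$.

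Let $\mathcal F$ be the set of fractions in $(0,1)$ with denominator at most $T$. Then $|\mathcal F|\le T^2$, distinct elements are at least $T^{-2}$ apart modulo 1, and
$$\mathcal F\subset[1/T,\,1-1/T]. \tag{2}$$
The seasonal sequences are exactly the real sequences of the form $s_t=\sum_{\theta\in\mathcal F}s[\theta]e(\theta t)$. The *spectrum* of $s$ is $\{\theta:s[\theta]\neq0\}$. We measure errors by
$$\|s\|_*=\sum_{\theta\in\mathcal F}|s[\theta]|\ \ge\ \sup_{t\in\mathbb Z}|s_t|.$$
This norm controls every harmonic and every future value.

Differencing (1) gives, on $W$,
$$g=f+z+\xi,\qquad (g,f,z,\xi)=\nabla^r(y,s,x,n). \tag{3}$$
The vector $z$ has at most $K$ nonzero entries, and $|\xi_t|\le\sigma':=2^r\sigma$. Since $|1-e(-\theta)|\ge4/T$ on $\mathcal F$, the operator $\nabla^r$ is a bijection on seasonal sequences that preserves spectra, and
$$\|s\|_*\le(T/4)^r\|\nabla^rs\|_*. \tag{4}$$
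It therefore suffices to recover $f$. We estimate $z$ on a short interval, infer $f$ from that interval, and then refine and verify the result.

### 3.2 Break Extraction by Low-Pass Compression

For a Hermitian matrix $G$, a vector $v\ne0$ and $\eta>0$, define
$$E(G,v,\eta)=\operatorname{Re}\frac1{v^*(G+i\eta)^{-1}v}. \tag{5}$$
This estimates the coefficient of $vv^*$ in $G$, in the sense of Lemma A.2.

For $t\in\mathbb Z$ and a real sequence $g$ on $W$, put
$$v_t=\big(\operatorname{sinc}(t/T-j)\big)_{0\le j\le(N-1)/T},\qquad G(g)=\sum_{t\in W}g_t\,v_tv_t^{\mathsf T}. \tag{6}$$
This matrix has about $N/T$ rows, and each break contributes a term of rank one. By (2), the seasonal part would contribute nothing if the sum ran over all of $\mathbb Z$.

Given a current estimate $\hat f$, we estimate $z_t$ by $E(G(g-\hat f),v_t,\eta)$. This can fail where breaks are dense. The central fact, Lemma A.4, implies that it succeeds throughout at least one interval of $2mT+1$ consecutive times.

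### 3.3 Seasonal Component Extraction

Suppose that $\tilde f$ approximates $f$ within $\delta$ on $I=\{t_1-mT,\dots,t_1+mT\}$. Form
$$F=(\tilde f_{t_1+j-k})_{0\le j,k\le mT},\qquad F_+=\frac{F+F^*}2,\qquad F_-=\frac{F-F^*}{2i}.$$
With $w_\theta=(e(\theta j))_{0\le j\le mT}$, define the seasonal sequence
$$\mathrm{Fit}_I(\tilde f,\delta)_t=\operatorname{Re}\sum_{\theta\in\mathcal F}\big[E(F_+,w_\theta,N\delta)+iE(F_-,w_\theta,N\delta)\big]\,e(\theta(t-t_1)). \tag{7}$$
This step does not use the periods.

### 3.4 Refinement and Verification

The leakage in (6) is proportional to $\|f-\hat f\|_*$, so repeating the two steps reduces the error geometrically. As the successful interval is unknown, we try every interval and test each result. The test requires agreement with the data and the following property of the spectrum.

A set $\Theta\subset\mathcal F$ is *$k$-resolvable* if, for each $\theta\in\mathcal F$, there is a polynomial $P$ with
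$$\deg P\le kT,\qquad \|P\|_2\le T^k,\qquad P(e(\theta))=1,\qquad P(e(\theta'))=0\ \ \text{for }\theta'\in\Theta\setminus\{\theta\}. \tag{8}$$
Norms of polynomials refer to their coefficient vectors. The spectrum of an $m$-seasonal sequence is $m$-resolvable (Lemma A.3).

### 3.5 Convex Decomposition by Tapered LAD

On longer records, one can fit all periods at once. Let
$$d=\frac N{20\lceil\log N\rceil},\qquad \omega_t=2^{-|t-N/2|/d},$$
and solve the linear program
$$\min_{\hat s\ \text{seasonal}}\ \sum_{t\in W}\omega_t\,\big|\nabla^r(y-\hat s)_t\big|. \tag{9}$$
It needs no knowledge of $m$, $K$ or $\sigma$.

## 4 RECOVERY METHODOLOGY

Algorithm 1 combines Sections 3.2–3.4. Its parameters, which we have not tried to optimize, are
$$H=\Gamma^{1000},\qquad A=40\,\Gamma^3H^2,\qquad p=\lceil\log(2A)\rceil. \tag{10}$$

**Algorithm 1: Decomposition with unknown periods**

*Input:* $y,T,m,K,r$ and $\sigma>0$. Set $g=\nabla^ry$ and $\sigma'=2^r\sigma$.

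For each interval $I\subset W$ of $2mT+1$ consecutive integers:

1. Set $\hat f=0$ and $b=A(\|g\|_\infty+\sigma')$.
2. Repeat $\lceil\log(1+\|g\|_\infty/\sigma')\rceil$ times:
   - set $\eta=2^{-p}b+\sigma'$;
   - set $\tilde f_t=g_t-E(G(g-\hat f),v_t,\eta)$ for $t\in I$;
   - set $\hat f=\mathrm{Fit}_I(\tilde f,5H^2\eta)$ and $b=A\eta$.
3. Delete the coefficients of $\hat f$ whose modulus is at most $3A\sigma'$.
4. Accept if the spectrum of $\hat f$ is $m$-resolvable and $|g_t-\hat f_t|\le5AT^2\sigma'$ for all but at most $K$ times $t\in W$.

*Output:* for the first accepted $\hat f$, the seasonal $\hat s$ with $\nabla^r\hat s=\hat f$, and $\hat x=y-\hat s$.

### 4.1 Implementation Details

We count exact real arithmetic operations, comparisons, and evaluations of sine and cosine. The matrices inverted in (5) have at most $N$ rows, and $|\mathcal F|\le N^2$. Condition (8) is checked by computing a minimum-norm solution of a linear system for each $\theta$. Thus each round and each test takes $N^{O(1)}$ operations.

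### 4.2 Recovery and Complexity Analysis

**Theorem 4.1.** *For each $r\ge1$ there is a constant $C$ with the following property. In model (1), suppose that $s$ is $m$-seasonal, $\sigma>0$, and*
$$0\le K\le\frac NT-C\log N\,\log\Gamma. \tag{11}$$
*Then Algorithm 1 uses $N^{O(1)}\log(2+\|y\|_\infty/\sigma)$ operations and returns $\hat s,\hat x$ with*
$$\|\hat s-s\|_*\le\Gamma^C\sigma,\qquad \|\hat x-x\|_\infty\le(1+\Gamma^C)\sigma.$$

Note that $\log\Gamma\le(m+1)\log N$. For noiseless data, any $\sigma>0$ may be supplied. The decomposition is then unique, and accuracy $\delta$ costs a number of operations polynomial in $N$ and $\log(2+\|y\|_\infty/\delta)$.

**Theorem 4.2.** *There is an absolute constant $C$ such that the following holds whenever*
$$N\ge CT^2\log^3N,\qquad 0\le K\le\frac N{CT\log^3N}.$$
*For all data $y$, every seasonal $s$, every $S\subset W$ with $|S|\le K$, and every minimizer $\hat s$ of (9),*
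$$\sum_{t\in W}\omega_t|\nabla^r(\hat s-s)_t|\le4\sum_{t\in W\setminus S}\omega_t|\nabla^r(y-s)_t|. \tag{12}$$
*In model (1), with any number of seasons, this gives $\|\hat s-s\|_*\le CT^{r+2}\sigma\log N$. In particular, recovery is exact without noise.*

Inequality (12) also covers trends that are only approximately piecewise polynomial.

## 5 LOWER BOUNDS AND DISCUSSION

**Theorem 5.1.** *The following statements hold in model (1), even if the periods are known.*

*(a) With $m=1$ and $K=\lceil N/T\rceil$, noiseless data need not determine $s$. For $r=1$, the same is true with a constant trend and $\lceil N/(2T)\rceil$ outliers.*

*(b) There is an absolute $c>0$ such that, if $N<cmT$, noiseless data need not determine an $m$-seasonal $s$, even with $K=0$.*

*(c) If $T\ge3$ and $m\le T/2$, every estimator has an input with $s$ $m$-seasonal and $K=0$ on which*
$$\|\hat s-s\|_*\ge\sigma\left(\frac{T^2}{4\pi(N+r)}\right)^{m-1}.$$

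Theorem 4.1 and part (a) locate the threshold within an additive $O(m\log^2N)$. Part (b) shows that an additive loss of order $m$ is unavoidable in a bound valid for all $N$. For $m\ge2$, $N\le T^{3/2}$ and large $T$, part (c) shows that amplification by a positive power of $\Gamma$ is necessary in the norm $\|\cdot\|_*$. It does not exclude a smaller error on the observed window alone.

The results have limits. They concern exactly periodic components with integer periods. For $r\ge2$, the threshold is sharp for the total number of breaks, and we do not claim sharpness for outliers counted separately. The constants in (10) are far too large for practical use, and we report no experiments. Program (9) uses the LAD loss of RobustSTL but is a different estimator.

## 6 CONCLUSIONS

For exactly periodic components with integer periods at most $T$, robust decomposition tolerates $(1-o(1))N/T$ adversarial breaks once $N/(mT\log^2N)\to\infty$. This matches the limit for a single known season, and it is reached in polynomial time without knowing the periods or assuming that they are nested. On records of length at least of order $T^2\log^3N$, a tapered LAD fit comes within a factor $O(\log^3N)$ of this limit. It remains open whether the sharp threshold can be reached with noise amplification polynomial in $N$, uniformly in $m$, when $N$ is a large power of $T$.

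## REFERENCES

[1] R. P. Boas. 1954. *Entire Functions.* Academic Press.

[2] J. Capon. 1969. High-resolution frequency-wavenumber spectrum analysis. *Proc. IEEE* 57.

[3] X. Chen and A. De. 2020. Reconstruction under outliers for Fourier-sparse functions. *SODA.* arXiv:1907.04274.

[4] J. B. Cho and D. S. Matteson. 2026. BASTION: A Bayesian framework for trend and seasonality decomposition. arXiv:2601.18052.

[5] R. B. Cleveland, W. S. Cleveland, J. E. McRae, and I. Terpenning. 1990. STL: A seasonal-trend decomposition procedure based on loess. *J. Official Statistics* 6.

[6] A. M. De Livera, R. J. Hyndman, and R. D. Snyder. 2011. Forecasting time series with complex seasonal patterns using exponential smoothing. *J. Amer. Statist. Assoc.* 106.

[7] L. Demanet and N. Nguyen. 2015. The recoverability limit for superresolution via sparsity. arXiv:1502.01385.

[8] D. L. Donoho. 1992. Superresolution via sparsity constraints. *SIAM J. Math. Anal.* 23.

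[9] D. L. Donoho and P. B. Stark. 1989. Uncertainty principles and signal recovery. *SIAM J. Appl. Math.* 49.

[10] C. Fernandez-Granda, G. Tang, X. Wang, and L. Zheng. 2016. Demixing sines and spikes: Robust spectral super-resolution in the presence of outliers. arXiv:1609.02247.

[11] L. Greengard and V. Rokhlin. 1987. A fast algorithm for particle simulations. *J. Comput. Phys.* 73.

[12] A. Juditsky and A. Nemirovski. 2009. Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities. *Appl. Comput. Harmon. Anal.* 27.

[13] S. Yekhanin. 2012. Locally decodable codes. *Found. Trends Theor. Comput. Sci.* 6.

[14] S. Karnik, J. Romberg, and M. A. Davenport. 2021. Improved bounds for the eigenvalues of prolate spheroidal wave functions and discrete prolate spheroidal sequences. *Appl. Comput. Harmon. Anal.* 55.

[15] R. Pellikaan. 1992. On decoding by error location and dependent sets of error positions. *Discrete Math.* 106/107.

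[16] P. Saidi and G. K. Atia. 2021. Support recovery of periodic mixtures with nested periodic dictionaries. arXiv:2110.13200.

[17] S. V. Tenneti and P. P. Vaidyanathan. 2018. Minimum data length for integer period estimation. *IEEE Trans. Signal Process.* 66.

[18] M. Vetterli, P. Marziliano, and T. Blu. 2002. Sampling signals with finite rate of innovation. *IEEE Trans. Signal Process.* 50.

[19] Q. Wen, J. Gao, X. Song, L. Sun, H. Xu, and S. Zhu. 2019. RobustSTL: A robust seasonal-trend decomposition algorithm for long time series. *AAAI.*

[20] Q. Wen, Z. Zhang, Y. Li, and L. Sun. 2020. Fast RobustSTL: Efficient and robust seasonal-trend decomposition for time series with complex patterns. *KDD.*

[21] J. K. Wolf. 1983. Redundancy, the discrete Fourier transform, and impulse noise cancellation. *IEEE Trans. Commun.* 31.

## A APPENDIX

We use two classical facts about an entire function $a$ of exponential type at most $\pi/h$ [1].

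- If $|a|\le1$ on $\mathbb R$, then $|a(w)|\le e^{\pi|\operatorname{Im}w|/h}$ on $\mathbb C$.
- If $a\in L^2(\mathbb R)$, then $a(u)=\sum_{j\in\mathbb Z}a(jh)\operatorname{sinc}(u/h-j)$ (the sampling theorem).

The Fourier transform of $\operatorname{sinc}(u/h-j)$ is supported in $[-1/(2h),1/(2h)]$. Unmarked vector norms are Euclidean.

### A.1 Auxiliary Lemmas

**Lemma A.1.** *Let $\psi$ be continuous, with $\psi(u)=O(u^{-2})$ and Fourier transform supported in $[-1/T,1/T]$. Then $\sum_{u\in\mathbb Z}\psi(u)f_u=0$ for every seasonal $f$.*

*Proof.* The transform $\hat\psi$ is continuous, so it also vanishes at $\pm1/T$. For $\theta\in\mathcal F$, Poisson summation and (2) give $\sum_u\psi(u)e(\theta u)=\sum_k\hat\psi(k-\theta)=0$. ∎

**Lemma A.2.** *The quantity (5) is well defined. Suppose that $\alpha\in\mathbb R$ and a vector $c$ satisfy*
$$v^*c=1,\qquad \|c\|\le B,\qquad \|Gc-\alpha v\|\le\eta B.$$
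*Then $|E(G,v,\eta)-\alpha|\le4\eta B^2$.*

*Proof.* Let $w=(G+i\eta)^{-1}v$. Then $\operatorname{Im}v^*w=-\eta\|w\|^2\ne0$. Put $\beta=1/(v^*w)$ and $u=\beta w$, so that $v^*u=1$ and $(G+i\eta)u=\beta v$.

Multiplying the last equation by $u^*$ gives $\operatorname{Im}\beta=\eta\|u\|^2$. Multiplying it by $c^*$ gives
$$\beta-\alpha=(Gc-\alpha v)^*u+i\eta\,c^*u.$$
Hence $\eta\|u\|^2\le|\beta-\alpha|\le2\eta B\|u\|$. Therefore $\|u\|\le2B$ and $|\beta-\alpha|\le4\eta B^2$. ∎

**Lemma A.3.** *Assume $2mT+1\le N$, and let $I$ consist of $2mT+1$ consecutive integers.*

*(i) The spectrum of an $m$-seasonal sequence is $m$-resolvable. Its union with any $m$-resolvable set is $2m$-resolvable.*

*(ii) If $f$ has a $2m$-resolvable spectrum, then $\|f\|_*\le\Gamma^3\max_{t\in I}|f_t|$.*

*(iii) If $f$ is $m$-seasonal, $\delta>0$ and $|\tilde f-f|\le\delta$ on $I$, then $\|\mathrm{Fit}_I(\tilde f,\delta)-f\|_*\le8\Gamma^3\delta$.*

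*Proof.* (i) For a period $q\le T$ and $\theta\in\mathcal F$, define
$$Q(w)=\frac1q\sum_{j=0}^{q-1}\big(w\,e(-\theta)\big)^j\quad\text{if }q\theta\in\mathbb Z,\qquad Q(w)=\frac{1-w^q}{1-e(q\theta)}\quad\text{otherwise}.$$
This polynomial equals 1 at $e(\theta)$ and vanishes at every $q$th root of unity other than $e(\theta)$. Its degree is at most $T$. Also $\|Q\|_1\le T$, since $|1-e(q\theta)|\ge4/T$ in the second case.

As $\|PQ\|_2\le\|P\|_2\|Q\|_1$, adjoining the frequencies of one period to a $k$-resolvable set gives a $(k+1)$-resolvable set. The empty set is $0$-resolvable, and resolvability passes to subsets. Both claims follow.

(ii) Let $t$ be the first point of $I$, and take $P$ from (8) with $k=2m$. Then $f[\theta]e(\theta t)=\sum_jP_jf_{t+j}$, so $|f[\theta]|\le NT^{2m}\max_I|f|$. Sum over $\theta$ and use $NT^{2m+2}\le\Gamma^3$.

(iii) With exact data, $F=\sum_\theta\gamma_\theta w_\theta w_\theta^*$, where $\gamma_\theta=f[\theta]e(\theta t_1)$. The matrices $F_+$ and $F_-$ have the same form, with coefficients $\operatorname{Re}\gamma_\theta$ and $\operatorname{Im}\gamma_\theta$.

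Take $P$ from (8) with $k=m$, and let $c$ be its conjugated coefficient vector. Then $\|c\|\le T^m$, $w_\theta^*c=1$, and
$$F_+c=(\operatorname{Re}\gamma_\theta)w_\theta,\qquad F_-c=(\operatorname{Im}\gamma_\theta)w_\theta.$$
Inexact data perturb each matrix by at most $N\delta$ in operator norm. By Lemma A.2, the bracket in (7) is within $8NT^{2m}\delta$ of $\gamma_\theta$. Sum over $\theta$, noting that taking the real part of a sequence does not increase $\|\cdot\|_*$. ∎

### A.2 Local Interpolation near the Critical Density

**Lemma A.4.** *Let $h\in\{T,T/2\}$ and $R=2mT+1\le N$, and let $p\ge3\log N$ be an integer. Suppose that $S\subset W$ satisfies*
$$|S|\le N/h-8p\log N.$$
*Then there is an interval $I\subset W$ of $R$ consecutive integers with the following property. For each $t\in I$ there is a real function*
$$a(u)=\sum_{0\le j\le(N-1)/h}c_j\operatorname{sinc}(u/h-j),\qquad a(u)=O(u^{-2}),$$
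*such that, with $H=\Gamma^{1000}$,*
$$a(t)=1,\qquad a=0\text{ on }S\setminus\{t\},\qquad \sum_{u\in\mathbb Z}|a(u)|\le H,\qquad \sum_{u\in\mathbb Z\setminus W}|a(u)|\le2^{-p}H.$$

*Proof.* **Step 1: a function that vanishes on $S$ and is small outside $W$.** Let $J=\lfloor(N-1)/h\rfloor$. Partition $\{1,\dots,J-1\}$ into blocks according to whether $j\le J/2$ and to the value of $k=\lfloor\log\min(j,J-j)\rfloor$. There are at most $2\log N$ blocks. A block with index $k$ has diameter below $2^k$ and lies at distance at least $2^k$ from both $0$ and $J$.

We seek a real function $a_0(u)=\sum_{j=1}^{J-1}b_j\operatorname{sinc}(u/h-j)$ that vanishes on $S$ and satisfies
$$\sum_{j\in B}(-1)^jb_j\,j^l=0\qquad\text{for every block }B\text{ and }0\le l\le p. \tag{13}$$
There are $J-1\ge N/h-3$ unknowns and at most $|S|+2(p+1)\log N\le N/h-4$ homogeneous equations. So a nonzero solution exists. Normalize it by $\max_{\mathbb R}|a_0|=1$. Then $|b_j|=|a_0(jh)|\le1$.

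Let $v=u/h\notin(0,J)$, and put $\Delta=\operatorname{dist}(v,[0,J])$. For $j$ in a block with midpoint $\mu$, we have $|j-\mu|\le|v-\mu|/2$. Both $|v-j|$ and $|v-\mu|$ are at least $1+\Delta$. Now use
$$\operatorname{sinc}(v-j)=\frac{(-1)^j\sin\pi v}{\pi(v-j)},\qquad \frac1{v-j}=\sum_{l=0}^p\frac{(j-\mu)^l}{(v-\mu)^{l+1}}+\Big(\frac{j-\mu}{v-\mu}\Big)^{p+1}\frac1{v-j}.$$
By (13), only the remainder terms contribute to $a_0(u)$. Each is at most $2^{-p}N(1+\Delta)^{-2}$ in modulus, so
$$|a_0(u)|\le\frac{2^{-p}N^2}{(1+\Delta)^2}\quad\text{for }u\notin(0,Jh),\qquad \sum_{u\in\mathbb Z\setminus W}|a_0(u)|\le2^{-p}\,2N^3. \tag{14}$$
The second bound uses $\sum_{l\ge1}(1+l/h)^{-2}\le h\le N$. Since $2^{-p}N^2<1$, we have $|a_0(t_0)|=1$ at some real $t_0\in[0,N-1]$. Choose $I\subset W$ to contain $\lfloor t_0\rfloor$. All its points are within $R$ of $t_0$.

**Step 2: a lower bound near the maximum.** Let $w_1,\dots,w_\nu$ be the zeros of $a_0$ in the disc $|w-t_0|<2R$, with multiplicity. We have $|a_0(w)|\le e^{\pi|\operatorname{Im}w|/h}$ and $R/h\le5m$. Jensen's formula on the circle of radius $4R$ gives
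$$\nu\le\frac{4\pi R}{h\ln2}\le91m.$$

Divide $a_0$ by the Blaschke product
$$\prod_{k=1}^{\nu}\frac{2R\,(w-w_k)}{4R^2-\overline{(w_k-t_0)}\,(w-t_0)}.$$
The quotient $\Phi$ has no zeros in the disc and satisfies $|\Phi(t_0)|\ge1$. By the maximum principle, $|\Phi|\le e^{2\pi R/h}$ there. Harnack's inequality, applied to $2\pi R/h-\ln|\Phi|$, gives $|\Phi(w)|\ge e^{-4\pi R/h}$ for $|w-t_0|\le R$. For such $w$, each denominator in the product has modulus at most $6R^2$. Hence
$$|a_0(w)|\ge e^{-4\pi R/h}\prod_{k=1}^\nu\frac{|w-w_k|}{3R}\qquad\text{for }|w-t_0|\le R. \tag{15}$$

**Step 3: removing the zeros near $t$.** Fix $t\in I$ and let
$$a_1(w)=a_0(w)\Big/\prod_{k:\,|w_k-t|<1/4}(w-w_k).$$
This function is entire and of exponential type at most $\pi/h$. It is real on $\mathbb R$, because the removed zeros are closed under conjugation.

By (15), $|a_1(t)|\ge e^{-4\pi R/h}(12R)^{-\nu}$. For real $u$ with $|u-t|\ge1/2$, we have $|a_1(u)|\le4^\nu|a_0(u)|$. So $a=a_1/a_1(t)$ satisfies
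$$|a(u)|\le e^{4\pi R/h}(48R)^\nu|a_0(u)|\le T^{910m}|a_0(u)|\qquad\text{for }|u-t|\ge1/2. \tag{16}$$
Here we used $e^{4\pi R/h}\le T^{91m}$ and $48R\le96T^2\le T^9$.

Thus $a$ vanishes on $S\setminus\{t\}$ and is $O(u^{-2})$. Both required sum bounds follow from (14), (16) and $|a_0|\le1$, since $2N^3T^{910m}\le H$.

Finally, let $j<0$ or $j>J$. Then $a_0(jh)=0$. The point $jh$ is a multiple of $1/2$ outside $[0,N-1]$, so $|jh-t|\ge1/2$ and $a(jh)=0$. The sampling theorem gives the stated finite expansion. ∎

### A.3 Proof of Theorem 4.1

Use the parameters (10). Then $\max(m,3\log N)\le p=O(\log\Gamma)$. For large $C$, condition (11) implies
$$0\le K\le N/T-8p\log N,$$
and in particular $2mT+1\le N$.

We first prove a stable uncertainty principle under this condition.

**Proposition A.5.** *Let $\phi$ be seasonal with a $2m$-resolvable spectrum. If $|\phi_t|\le\varepsilon$ for all but at most $2K$ times $t\in W$, then $\|\phi\|_*\le A\varepsilon$.*

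*Proof.* Apply Lemma A.4 with $h=T/2$ to the exceptional set. For $t\in I$, its function $a$ satisfies $\sum_{u\in\mathbb Z}a(u)\phi_u=0$ by Lemma A.1. Isolating the term $u=t$ gives
$$|\phi_t|\le H\varepsilon+2^{-p}H\|\phi\|_*.$$
By Lemma A.3(ii),
$$\|\phi\|_*\le\Gamma^3H\big(\varepsilon+2^{-p}\|\phi\|_*\big)\le\tfrac12A\varepsilon+\tfrac12\|\phi\|_*.\qquad∎$$

**Some interval is accepted.** Let $S$ be the support of $z$, and let $I$ be the interval given by Lemma A.4 with $h=T$. We show that $\|f-\hat f\|_*\le b$ throughout the run for this $I$.

Outside $S$ we have $|f_t|\le\|g\|_\infty+\sigma'$. So the claim holds initially, by Lemma A.3(i) and Proposition A.5.

Suppose that it holds at the start of a round. Fix $t\in I$, with its function $a$ and coefficient vector $c$. Then $v_u^{\mathsf T}c=a(u)$ for all integers $u$, so $v_t^{\mathsf T}c=1$. Also $\|c\|\le\sum_j|a(jT)|\le H$.

Each function $a(u)\operatorname{sinc}(u/T-j)$ satisfies the hypotheses of Lemma A.1. Hence $\sum_{u\in\mathbb Z}(f-\hat f)_u\,a(u)v_u=0$. Since $a$ vanishes on $S\setminus\{t\}$, equation (3) yields
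$$G(g-\hat f)\,c-z_tv_t=\sum_{u\in W}\xi_u\,a(u)v_u-\sum_{u\notin W}(f-\hat f)_u\,a(u)v_u.$$
We have $\|v_u\|\le1$, because $\sum_{j\in\mathbb Z}\operatorname{sinc}^2(v-j)=1$ for all real $v$. The right side therefore has norm at most $H(\sigma'+2^{-p}b)=H\eta$.

By Lemma A.2, the estimate of $z_t$ has error at most $4H^2\eta$. Thus $|\tilde f_t-f_t|\le4H^2\eta+\sigma'\le5H^2\eta$ on $I$. By Lemma A.3(iii), the new $\hat f$ has error at most $40\Gamma^3H^2\eta=A\eta$. This proves the claim.

Each round replaces $b$ by at most $b/2+A\sigma'$, so Step 2 ends with $b\le3A\sigma'$. Step 3 then removes every frequency outside the spectrum of $f$. It leaves an error of at most $3A\sigma'(1+T^2)\le4AT^2\sigma'$. The remaining spectrum is $m$-resolvable, and $|g_t-\hat f_t|\le5AT^2\sigma'$ outside $S$. So this candidate is accepted.

**Every accepted candidate is accurate.** Let $\hat f$ be accepted, for any interval. By Lemma A.3(i), $f-\hat f$ has a $2m$-resolvable spectrum. Moreover, $|f_t-\hat f_t|\le6AT^2\sigma'$ for all but at most $2K$ times in $W$. Proposition A.5 and (4) give
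$$\|\hat s-s\|_*\le(T/4)^r\cdot6A^2T^2\cdot2^r\sigma\le\Gamma^C\sigma.$$
The bound on $\hat x$ follows from $\hat x-x=s-\hat s+n$. The operation count follows from Section 4.1, since there are at most $N$ intervals and $\|g\|_\infty\le2^r\|y\|_\infty$. ∎

### A.4 Proof of Theorem 4.2

Write $\lambda=\lceil\log N\rceil$, $k=4\lambda$, $M=\lfloor d/k\rfloor$, and $Q(\phi)=\sum_{t\in W}\omega_t|\phi_t|$. For large $C$, the hypothesis gives $N\ge640\lambda^3T^2$, and hence $M\ge T^2$.

**Proposition A.6.** *For an absolute constant $C_1$, every seasonal $\phi$ satisfies*
$$\|\phi\|_*\le\frac{4T^2}M\,Q(\phi),\qquad \max_{t\in W}\omega_t|\phi_t|\le\frac{C_1T\lambda^3}N\,Q(\phi). \tag{17}$$

*Proof.* For an integer $L\ge1$, let $\kappa_L$ be the $k$-fold convolution of the uniform distribution on $\{-L,\dots,L\}$. It is supported in $[-kL,kL]$ and bounded by $1/(2L+1)$. Its Fourier transform is nonnegative because $k$ is even, so $\kappa_L$ is largest at $0$. The standard bound on the Dirichlet kernel gives
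$$\Big|\sum_u\kappa_L(u)e(\theta u)\Big|\le4^{-k}\le N^{-8}\qquad\text{if }\operatorname{dist}(\theta,\mathbb Z)\ge1/L. \tag{18}$$

Average $\phi_te(-\theta t)$ against $\kappa_M$ centered at $\lfloor N/2\rfloor$. On the support of this average, $\omega_t\ge1/4$. By (18) and the spacing of $\mathcal F$,
$$|\phi[\theta]|\le2Q(\phi)/M+N^{-8}\|\phi\|_*.$$
Summing over $\theta$ and absorbing the last term proves the first bound. In particular, $\|\phi\|_*\le4Q(\phi)$.

If $|t-N/2|>N/2-2d$, then $\omega_t\le4N^{-10}$, and the second bound follows at $t$. Otherwise, all integers within $d$ of $t$ lie in $W$. Put
$$X=\frac d{2kT}=\frac N{160\lambda^2T}\ge kT,$$
and let $\ell\in(X,2X]$ be prime. Since $\ell>T$, multiplication by $\ell$ maps $\mathcal F$ to itself modulo 1. So (18) gives
$$\Big|\sum_u\kappa_T(u)\,\phi_{t+\ell u}\Big|\le N^{-8}\|\phi\|_*.$$
Dividing by $\kappa_T(0)\ge1/(2kT+1)\ge1/N$, we obtain
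$$|\phi_t|\le\sum_{0<|u|\le kT}|\phi_{t+\ell u}|+N^{-7}\|\phi\|_*. \tag{19}$$

The products $\ell u$ are distinct for distinct pairs $(\ell,u)$, because every prime $\ell$ exceeds every $|u|$. They satisfy $|\ell u|\le d$, so $\omega_t\le2\omega_{t+\ell u}$. By Chebyshev's estimate, $(X,2X]$ contains at least $cX/\log X$ primes, with $c>0$ absolute. Multiplying (19) by $\omega_t$ and averaging over these primes gives
$$\omega_t|\phi_t|\le\Big(\frac{2\log X}{cX}+4N^{-7}\Big)Q(\phi),$$
which proves the second bound. ∎

Now put $\phi=\nabla^r(\hat s-s)$ and $\rho=\nabla^r(y-s)$. Optimality in (9) gives $Q(\rho-\phi)\le Q(\rho)$. Applying the triangle inequality separately on $S$ and its complement,
$$\sum_{W\setminus S}\omega_t|\phi_t|\le\sum_S\omega_t|\phi_t|+2\sum_{W\setminus S}\omega_t|\rho_t|.$$
For large $C$, (17) and the bound on $K$ give $\sum_S\omega_t|\phi_t|\le Q(\phi)/4$. Therefore $Q(\phi)/2\le2\sum_{W\setminus S}\omega_t|\rho_t|$, which is (12).

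In model (1), take $S$ to be the set of breaks. Since $\sum_t\omega_t\le5d$, we get $Q(\phi)\le20d\,2^r\sigma$. The first bound in (17), together with $d/M\le2k$ and (4), gives $\|\hat s-s\|_*\le CT^{r+2}\sigma\log N$. ∎

### A.5 Proof of Theorem 5.1

(a) Let $z'$ and $z$ be the indicators of $t\equiv0$ and $t\equiv1\pmod T$. Their difference has mean zero, so $z'-z=\nabla^rs$ for a nonzero seasonal $s$ of period $T$. Choose $x$ with $\nabla^rx=z$ on $W$, and put $x'=x+s$. Both $x$ and $x'$ have at most $\lceil N/T\rceil$ breaks, and $s+x=0+x'$.

For the second claim, take $s=z'-1/T$. On the record, split $z'=o+o'$ into two parts, each with at most $\lceil N/(2T)\rceil$ nonzero entries. Then $s+(1/T-o)=0+o'$.

(b) The fractions with reduced denominator $q\ge2$ span a real space of $q$-periodic seasonal sequences of dimension $\varphi(q)$, where $\varphi$ is Euler's function. These spaces are independent, and $\sum_{q=2}^T\varphi(q)\ge cT^2$ for an absolute $c>0$. The $m$ largest therefore have total dimension at least $cmT$.

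If $N<cmT$, their sum contains a nonzero $s$ with $\nabla^rs=0$ on $W$. The data $y=s$ are then explained both by $s$ alone and by a trend with no breaks.

(c) For $0\le j<m$, let $\theta_j=1/(T-j)<1/2$ and $\alpha_j=\prod_{l\ne j}(\theta_j-\theta_l)^{-1}$. The integral formula for divided differences gives, throughout the record,
$$\Big|\sum_j\alpha_je(\theta_jt)\Big|\le B:=\frac{(2\pi(N+r))^{m-1}}{(m-1)!}.$$
Since $\theta_l-\theta_0\le2l/T^2$, we have $|\alpha_0|\ge(T^2/2)^{m-1}/(m-1)!$.

The sequence $s_t=(\sigma/B)\operatorname{Re}\sum_j\alpha_je(\theta_jt)$ is $m$-seasonal and bounded by $\sigma$ on the record. It satisfies
$$\|s\|_*\ge\frac{\sigma|\alpha_0|}B\ge\sigma\Big(\frac{T^2}{4\pi(N+r)}\Big)^{m-1}.$$
The data $y=0$ arise from both $(s,x,n)=(s,0,-s)$ and $(-s,0,s)$. Any estimate is at distance at least $\|s\|_*$ from one of $s$ and $-s$. ∎
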